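# Cycles in Nonbinary Matroids, Planar Minors, and Universal Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle of a matroid $M$ is a disjoint union of circuits, and the cycle polytope $P(M)$ is the convex hull of the incidence vectors of the cycles. For binary matroids, a parity condition characterizes the cycles and yields an integer programming formulation. Grötschel asked what can replace this condition in the nonbinary case. We answer the question for all classes of matroids that are closed under minors and 2-sums and are representable over a fixed finite field. If such a class contains a nonbinary matroid, there are two possibilities. Either it misses the matroid of some planar graph, and then its cycle polytopes have extended formulations computable in polynomial time. Or every 0/1-polytope is a face of one of its cycle polytopes. In the second case the extension complexity is superpolynomial, recognizing cycles is NP-complete, and no integer programming formulation in the natural variables has efficiently certifiable inequalities unless NP = coNP.

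**MSC 2020.** 90C27, 90C57, 52B40, 05B35, 68Q17

**Key words.** Cycles in matroids, nonbinary matroids, sums of circuits, branch-width, extended formulations, polyhedral combinatorics

## 1 Introduction

The polyhedral theory of Eulerian subgraphs and cuts rests on one fact about binary matroids: a set is a cycle exactly when it meets every cocircuit in an even number of elements. Grötschel [9] proposed to extend this theory to nonbinary matroids. He described the cycle polytopes of uniform matroids, pointed out that no useful integer programming formulation was known in general, and asked for a substitute for the parity condition. He also suggested that Tutte's excluded minor $U_{2,4}$ might serve as a guide.

We show that $U_{2,4}$ and the planar graphs together decide the matter for classes that are closed under minors and 2-sums and are representable over a fixed finite field. If such a class misses $U_{2,4}$, parity applies. If it misses a planar graph, its cycle polytopes are projections of polyhedra of polynomial size. In every other case its cycles encode arbitrary 0/1 programs.

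## 2 Matroids

Our terminology, and the standard facts about 2-sums used below, can be found in [18]. A *cycle* is a possibly empty union of pairwise disjoint circuits. We call a matroid *planar* if it is the graphic matroid $M(G)$ of a planar graph $G$, where parallel edges are allowed. For $r<s$, the uniform matroid $U_{r,s}$ has $s$ elements, and its circuits are the sets of size $r+1$.

**Theorem 1 (Tutte [21]).** *The nonbinary matroids are precisely those with a $U_{2,4}$ minor.*

Let $M_1,M_2$ be matroids with at least three elements each. Suppose they share a single element $z$, the *basepoint*, which is not a loop or coloop in either of them. Their *2-sum* has ground set $(E(M_1)\cup E(M_2))\setminus\{z\}$. Its circuits are the circuits of $M_1$ and $M_2$ that avoid $z$, and the sets $(C_1\cup C_2)\setminus\{z\}$, where $C_i$ is a circuit of $M_i$ containing $z$. If both parts are represented over a field, a representation of the 2-sum over that field is easily computed.

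A class of matroids is *closed* if it is closed under isomorphisms, minors, and 2-sums. The matroids representable over a given field form a closed class. A closed class remains closed if we exclude 3-connected minors with at least four elements, because every such minor of a 2-sum is isomorphic to a minor of one of the parts.

For a matroid on $E$ with rank function $r$, put
$$\lambda(X):=r(X)+r(E\setminus X)-r(E).$$
A *branch-decomposition* is a tree with leaf set $E$ whose other nodes have degree three. Each edge of the tree splits $E$ into two sets $X$ and $E\setminus X$. The *width* of the decomposition is the largest value $\lambda(X)$ obtained in this way, and the *branch-width* of the matroid is the smallest possible width. (Many authors add one to this number.) Joining two decompositions at the basepoint shows that the branch-width of a 2-sum is at most the larger branch-width of its parts.

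Every planar graph is a minor of a grid. The grid theorem for matroids can therefore be stated as follows.

**Theorem 2 (Geelen, Gerards, and Whittle [8]).** *For every finite field $\mathbb F$ and every planar matroid $H$, there is a number $k$ such that all $\mathbb F$-representable matroids without an $H$ minor have branch-width at most $k$.*

In algorithmic statements, $\mathbb F$ is a fixed finite field and matroids are given by matrices over $\mathbb F$. For fixed $k$, a branch-decomposition of width at most $k$ can then be found in polynomial time whenever one exists [12].

## 3 Cycle Polytopes

The *cycle polytope* of a matroid $M$ on $E$ is
$$P(M):=\operatorname{conv}\{\chi^C\in\mathbb R^E\mid C\text{ is a cycle of }M\}.$$
The *weighted cycle problem* asks for the maximum of a linear function over $P(M)$. The *recognition problem* asks whether a given set is a cycle. It belongs to NP, since a partition into circuits can be checked by rank computations.

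If $M$ is binary, its cycles correspond to the 0/1 solutions of
$$x(J)-x(D\setminus J)\le |J|-1\qquad (D\text{ a cocircuit},\ J\subseteq D,\ |J|\text{ odd}). \tag{1}$$
The following result extends the description of the Chinese postman polytope by Edmonds and Johnson [5].

**Theorem 3 (Barahona and Grötschel [2]).** *Let $M$ be binary. The inequalities* (1) *and $0\le x\le 1$ describe $P(M)$ exactly when none of $F_7^*$, $R_{10}$, $M(K_5)^*$ is a minor of $M$.*

The matroids of Theorem 3 form a closed class that contains all planar matroids. Grötschel and Truemper [10] solved the weighted cycle problem for this class in polynomial time.

Much less is known for nonbinary matroids. Grötschel [9] determined the facets of $P(M)$ for uniform matroids. Jensen and Korte [14] showed that recognition cannot be done in polynomial time with an independence oracle, but an oracle bound says nothing about matroids given by matrices. More recent work concerns the toric algebras of cycle polytopes [19] and the number of circuits needed to partition a binary cycle [7].

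To make Grötschel's question precise, we follow Karp and Papadimitriou [16]. A *formulation* for a class assigns to each represented member $M$ a system of linear inequalities in $\mathbb R^E$ whose 0/1 solutions are the incidence vectors of the cycles of $M$. The formulation is *certifiable* if its inequalities have polynomial encoding length and membership of an inequality in the system has a certificate that can be verified in polynomial time. The system may be exponentially large, and no separation algorithm is required. For example, (1) is a certifiable formulation for binary matroids. We do not admit additional integer variables, because with them every problem in NP has a formulation.

An *extended formulation* of a polytope $P$ is a linear system whose solution set maps onto $P$ under an affine map. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. It does not increase when we pass to a face or an affine image. Our lower bounds use the correlation polytope
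$$\mathrm{COR}(t):=\operatorname{conv}\{xx^T\mid x\in\{0,1\}^t\}.$$
Fiorini et al. [6] proved that its extension complexity is exponential, and Kaibel and Weltge [15] showed that
$$\operatorname{xc}(\mathrm{COR}(t))\ge (3/2)^t. \tag{2}$$

## 4 Circuit Sums

Disjoint circuits of a 2-sum may all pass through the basepoint. We therefore have to work with multiplicities. A vector $p\in\mathbb Z_+^E$ is a *circuit sum* of $M$ if it is a sum of incidence vectors of circuits, with repetitions allowed. We call $p_e$ the *load* of $e$. The circuit sums with entries 0 and 1 are the incidence vectors of the cycles.

**Proposition 4.**

(i) *For $r<s$, a nonnegative integer vector $p$ is a circuit sum of $U_{r,s}$ if and only if $p(E)=(r+1)\nu$ for an integer $\nu\ge\max_e p_e$.*

(ii) *A vector $(p^1,p^2)$ is a circuit sum of the 2-sum of $M_1$ and $M_2$ if and only if there is a load $t$ for the basepoint such that $(p^i,t)$ is a circuit sum of $M_i$ for $i=1,2$.*

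**Proof.** (i) A sum of $\nu$ circuits satisfies the condition. Conversely, list the elements of $E$, writing each $e$ exactly $p_e$ times in succession. Deal the entries cyclically to $\nu$ sets. Since $p_e\le\nu$, every set receives $r+1$ distinct elements.

(ii) Given a sum of circuits of the 2-sum, split each circuit that meets both parts into its two circuits through the basepoint. Conversely, pair the $t$ circuits through the basepoint in $M_1$ with those in $M_2$, and join each pair. □

For planar graphs the circuit sums are known.

**Theorem 5 (Seymour [20]).** *Let $G$ be a planar graph. A nonnegative integer vector $p$ on its edges is a circuit sum of $M(G)$ if and only if $p(\delta(v))$ is even for every node $v$ and*
$$p_e\le p(D\setminus\{e\})\qquad\text{for every cut }D\text{ and every }e\in D. \tag{3}$$

We can now state the main theorem.

**Theorem 6.** *Let $\mathcal M$ be a closed class that contains a nonbinary matroid.*

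(a) *Suppose that $\mathcal M$ misses some planar matroid and that its members are representable over a fixed finite field. Then an extended formulation of $P(M)$ can be computed in polynomial time from a representation of $M\in\mathcal M$ over that field. Recognition, separation, and the weighted cycle problem are solvable in polynomial time, and $\mathcal M$ has a certifiable formulation.*

(b) *Suppose that $\mathcal M$ contains all planar matroids. Then every 0/1-polytope is affinely isomorphic to a face of $P(M)$ for some $M\in\mathcal M$. For an absolute constant $c>0$, there are arbitrarily large $M\in\mathcal M$ with*
$$\operatorname{xc}(P(M))\ge 2^{\,c|E(M)|^{1/10}}.$$
*For every finite field $\mathbb F$ with at least three elements, recognition is NP-complete for the $\mathbb F$-represented members of $\mathcal M$. These members have no certifiable formulation unless* NP = coNP.

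Part (b) does not assume that $\mathcal M$ is representable. It applies to every closed class that contains the matroids of Theorem 3 and at least one nonbinary matroid. In terms of excluded minors, the answer to Grötschel's question reads as follows.

**Corollary 7.** *Let $\mathbb F$ be a finite field with at least three elements, and let $\mathcal H$ be a set of 3-connected matroids with at least four elements each. Let $\mathcal M$ consist of the $\mathbb F$-representable matroids with no minor isomorphic to a member of $\mathcal H$.*

(i) *Assume* NP ≠ coNP. *Then $\mathcal M$ has a certifiable formulation if and only if $\mathcal H$ contains $U_{2,4}$ or a planar matroid.*

(ii) *If $\mathcal H$ does not contain $U_{2,4}$, then the cycle polytopes of $\mathcal M$ have polynomial extension complexity if and only if $\mathcal H$ contains a planar matroid.*

Section 5 provides the algorithm for part (a), and Section 6 the construction for part (b). The proofs are completed in Section 7.

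## 5 A Dynamic Programming Algorithm

Arbitrarily many circuits of a cycle may cross a separation, even one of small order. We classify the crossing circuits into boundedly many types and count each type. Counting by types is a familiar device in dynamic programming. The passage from a dynamic program to a linear program is also standard [17], and we include the version that we need.

A *tree system* on $E$ consists of a tree with leaf set $E$ and, for each inner node, a list of allowed ways to label its incident edges. The label of the edge at a leaf $e$ is a nonnegative integer $p_e$. A labeling of all edges is *feasible* if it is allowed at every inner node, and we then call $p$ its *leaf vector*. The *size* of the system is the total length of the lists.

**Lemma 8.** *The convex hull of the leaf vectors of a tree system has an extended formulation whose number of inequalities is the size of the system. It can be written down in polynomial time.*

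**Proof.** Introduce a variable $y_{v,\omega}\ge0$ for each inner node $v$ and each entry $\omega$ of its list. Require $\sum_\omega y_{v,\omega}=1$ for every $v$. For each edge between inner nodes, require that its two ends induce the same distribution on its label. Let $x_e$ be the expected label of the edge at leaf $e$.

Every feasible labeling gives a solution. Conversely, given a solution $y$, draw a list entry at one inner node according to $y$. Proceed outward, drawing at each further inner node $v$ according to $y_v$, conditioned on the label already chosen. The result is a feasible labeling whose distribution at each $v$ is $y_v$. Hence $x$ is an average of leaf vectors. □

Let $M$ be represented by vectors $a_e$, $e\in E$, over a field with $q$ elements, and let $n:=|E|\ge2$. Write $\langle X\rangle$ for the span of the vectors indexed by $X$. Take a branch-decomposition of width at most $k$, and subdivide one edge to obtain a root. For a node $v$, let $E_v$ be the set of leaves at or below $v$, and put
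$$W_v:=\langle E_v\rangle\cap\langle E\setminus E_v\rangle .$$
Then $\dim W_v\le k$, and $W_v=0$ at the root.

A *piece* at $v$ is a triple $(I,u,U)$ such that

- $I\subseteq E_v$ is nonempty and independent;
- $U=\langle I\rangle\cap W_v$;
- $u\in U$ is a linear combination of the vectors $a_e$, $e\in I$, with all coefficients nonzero.

In particular, $u\ne0$. The *type* of the piece is $(u,U)$. We also use an *empty piece* $(\emptyset,0,0)$ of type $(0,0)$, which is never counted. Including this one, there are at most $\tau:=q^{k^2+k}$ types at each node.

A *family* at $v$ is a multiset of pieces at $v$ and of circuits contained in $E_v$. Its *load* is the sum of the incidence vectors of its members. Its *profile* records the number of pieces of each type. There are no pieces at the root, so the loads of the families at the root are exactly the circuit sums of $M$.

Let $v$ have children $1$ and $2$. Consider types $(u_1,U_1)$ and $(u_2,U_2)$ at these children, not both equal to $(0,0)$.

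- The pair is *closing* if $u_1+u_2=0$ and $U_1\cap U_2$ is the line spanned by $u_1$.
- The pair is *continuing* if $U_1\cap U_2=0$ and $u_1+u_2\in W_v$. Its *result* is then the type $\bigl(u_1+u_2,\ (U_1+U_2)\cap W_v\bigr)$.

A triple of profiles $(\sigma_1,\sigma_2,\sigma)$ is *compatible* if there is a multiset of closing and continuing pairs in which the nonempty types at child $i$ are counted by $\sigma_i$, and whose results are counted by $\sigma$.

**Lemma 9.** *There is a family at $v$ with load $p$ and profile $\sigma$ if and only if there are families at its children with loads $p|_{E_1},p|_{E_2}$ and profiles $\sigma_1,\sigma_2$ such that $(\sigma_1,\sigma_2,\sigma)$ is compatible.*

**Proof.** Let $I_i\subseteq E_i$ be independent, and put $U_i:=\langle I_i\rangle\cap W_i$. Since $\langle E_1\rangle\cap\langle E_2\rangle\subseteq W_1\cap W_2$, we have
$$\langle I_1\rangle\cap\langle I_2\rangle=U_1\cap U_2. \tag{4}$$
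The linear dependencies on $I_1\cup I_2$ therefore form a space of dimension $\dim(U_1\cap U_2)$.

Suppose that $w_i\in\langle I_i\rangle$ and $w_1+w_2\in W_v$. Then $w_1=(w_1+w_2)-w_2$ lies in $\langle E\setminus E_1\rangle$, and symmetrically for $w_2$. Thus
$$w_1\in U_1\quad\text{and}\quad w_2\in U_2. \tag{5}$$
It follows that
$$\langle I_1\cup I_2\rangle\cap W_v=(U_1+U_2)\cap W_v. \tag{6}$$

Given families at the children and a compatible triple, keep their circuits and pair their pieces as prescribed. For a closing pair, the dependencies on $I_1\cup I_2$ form a line by (4), and $u_1+u_2=0$ is a dependency with full support. So $I_1\cup I_2$ is a circuit. For a continuing pair, $I_1\cup I_2$ is independent by (4), and by (6) it gives a piece of the resulting type. We obtain the required family at $v$.

Conversely, take a family at $v$. A circuit contained in $E_1$ or $E_2$ is assigned to that child. Any other circuit splits into two nonempty independent sets $I_1,I_2$, and its dependency splits as $u_1+u_2=0$. By (5), the two parts are pieces, and by (4), their types form a closing pair.

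For a piece $(I,u,U)$ at $v$, put $I_i:=I\cap E_i$ and split $u=u_1+u_2$ accordingly. By (5), we obtain pieces at the children, one of which may be empty. By (4) and (6), their types form a continuing pair with result $(u,U)$. □

**Algorithm 10 (Tree System for Circuit Sums).** Let $M$, its rooted decomposition, and an integer $L\ge1$ be given.

1. Attach a new leaf to each old leaf $e$. The new edge carries a load $p_e\in\{0,\dots,L\}$. The edge from an old node $v$ to its parent carries a profile at $v$.
2. At each old leaf $e$, list the following pairs of a load and a profile.
   - If $e$ is a loop, allow every load with the zero profile.
   - If $e$ is a coloop, allow only load zero with the zero profile.
   - Otherwise, allow load $p_e$ with every profile that has $p_e$ pieces in total.
3. At each other old node, run through all ways of giving the closing and continuing pairs multiplicities in $\{0,\dots,nL\}$. List the compatible triples obtained. At the root, omit the third profile, which is zero.
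4. Output the tree and the lists.

**Proposition 11.** *The leaf vectors of this system are exactly the circuit sums of $M$ with all loads at most $L$. Its size is at most $2n(nL+1)^{\tau^2}$. For fixed $q$ and $k$, the running time is polynomial in $L$ and the size of the matrix.*

**Proof.** Step 2 lists the loads and profiles of all families at $e$ with load at most $L$. By Lemma 9 and induction, a feasible labeling yields a family at the root. Its leaf vector is therefore a circuit sum.

Conversely, take a family at the root with loads at most $L$, and split it repeatedly by Lemma 9. Every family obtained has at most $nL$ members, so step 3 lists all triples that occur. Finally, there are $2n-1$ lists, and each has at most $(nL+1)^{\tau^2}$ entries. □

The uniform matroids treated in [9] have unbounded branch-width and are not representable over a common finite field. They can nevertheless be added as building blocks.

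**Proposition 12.** *Let $\mathcal M$ be a minor-closed class that misses a planar matroid. Suppose that each of its 3-connected members is uniform or representable over a fixed finite field. Then its cycle polytopes have polynomial extension complexity.*

**Proof.** Direct sums give products of polytopes, so let $M\in\mathcal M$ be connected, with $n\ge3$ elements. It is built by 2-sums from at most $n$ parts, each isomorphic to a 3-connected minor of $M$. For every part we construct a tree system for its circuit sums with loads at most $n$. For the representable parts, use Theorem 2 and Proposition 11.

For a part $U_{r,s}$, use Proposition 4(i). Take a path of $s$ inner nodes, each adjacent to one leaf. Label its edges by $\nu$ and the partial sum of the loads; both numbers are at most $n^2$. Each node passes on $\nu$, checks $p_e\le\nu$, and updates the sum. The last node checks that the total is $(r+1)\nu$.

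For each basepoint, merge its two leaf edges into one edge. Restrict all remaining leaf labels to $\{0,1\}$. By Proposition 4(ii), every leaf vector is the incidence vector of a cycle. Conversely, a cycle consists of at most $n$ circuits, so it puts load at most $n$ on each basepoint. Lemma 8 now applies. □

## 6 Faces

Let $\mathcal N$ be the class of matroids built from planar matroids and copies of $U_{2,4}$ by 2-sums. Its members are representable over every field with at least three elements. We show that every 0/1 program occurs in a face of $P(M)$ for some $M\in\mathcal N$. First we use $U_{2,4}$ to prescribe the loads of single edges of a graph. Then we encode linear inequalities in a planar graph with prescribed loads.

A *gadget* is a connected matroid in $\mathcal N$ with at least three elements and a distinguished element $z$. Its *load set* consists of all $t$ for which the vector with entry $t$ at $z$, and 1 elsewhere, is a circuit sum. Its *size* is the number of elements other than $z$.

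To *attach* a gadget to an element $e$ of another matroid, we identify $z$ with $e$ and form the 2-sum. By Proposition 4(ii), requiring load 1 on all new elements amounts to requiring that the load of $e$ belong to the load set. Leaving $e$ unchanged and requiring load 1 counts as attaching a trivial gadget of size 1 with load set $\{1\}$.

We obtain new gadgets by attaching old ones to all but one element of $U_{2,3}$, $U_{1,3}$, or $U_{2,4}$. The sizes add up. By Proposition 4(i), the new load sets are, respectively,
$$S_1\cap S_2,$$
$$S_1\parallel S_2:=\bigcup_{s_1\in S_1,\ s_2\in S_2}\{|s_1-s_2|,\ |s_1-s_2|+2,\ \dots,\ s_1+s_2\},$$
and the set $\Lambda(S_1,S_2,S_3)$ of all $t\ge0$ for which there are $s_i\in S_i$ and an integer $\nu$ with
$$t+s_1+s_2+s_3=3\nu,\qquad \nu\ge\max\{t,s_1,s_2,s_3\}. \tag{7}$$
The congruence modulo 3 in (7) is the only nonbinary ingredient of the construction.

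**Proposition 13.** *There are gadgets with load sets $\{1,2\}$ and $\{2,3\}$. For each integer $\beta\ge1$, a gadget of size $O(\beta^4)$ with load set $\{\beta\}$ can be constructed in time polynomial in $\beta$.*

**Proof.** We have $\{1\}\parallel\{1\}=\{0,2\}$. Solving (7) gives the following values.

| $(s_1,s_2,s_3)$ | $(1,1,0)$ | $(1,1,2)$ | $(0,0,0)$ | $(2,0,0)$ | $(2,2,0)$ | $(2,2,2)$ |
|---|---|---|---|---|---|---|
| $t$ | $1$ | $2$ | $0$ | none | $2$ | $0,\ 3$ |

Consequently,
$$\Lambda(\{1\},\{1\},\{0,2\})=\{1,2\},\qquad \Lambda(\{0,2\},\{0,2\},\{0,2\})=\{0,2,3\}.$$
We also obtain $\{2\}=\{1,2\}\cap\{0,2\}$.

Next we construct load sets $T_\beta$, $\beta\ge2$, with
$$\beta\in T_\beta\subseteq \beta+3\mathbb Z.$$
Start with $T_2:=\{2\}$. For $\beta\ge3$, write $2\beta=s_1+s_2+s_3$ with each $s_i$ equal to $\lfloor2\beta/3\rfloor$ or $\lceil2\beta/3\rceil$. Then $2\le s_i<\beta$, and we put
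$$T_\beta:=\Lambda(T_{s_1},T_{s_2},T_{s_3}).$$
Taking $\nu=\beta$ in (7) shows that $\beta\in T_\beta$. Every member of $T_\beta$ is congruent to $-2\beta$, and hence to $\beta$, modulo 3. Since $s_i-2\le\frac23(\beta-2)$ and $3(\frac23)^3<1$, the gadget has size $O(\beta^3)$.

For $\beta\ge3$ we now have
$$(\{\beta-1\}\parallel\{1\})\cap T_\beta=\{\beta-2,\beta\}\cap T_\beta=\{\beta\}.$$
This recursion gives size $O(\beta^4)$. Finally, $\{3\}\parallel\{1,2\}=\{1,2,3,4,5\}$, and its intersection with $\{0,2,3\}$ is $\{2,3\}$. □

**Example 14.** A single copy of $U_{2,4}$ can already make recognition hard when it is attached to a binary matroid. Let $G$ be a cubic graph. Take the binary matroid of its node-edge incidence matrix with an additional all-ones column $z$. Attach to $z$ the gadget with load set $\{0,2,3\}$, which is $U_{2,4}$ with three elements doubled. Call the result $M$.

The edge columns add up to $z$. A circuit sum with load 1 on all edges therefore has odd load on $z$, and the gadget forces this load to be 3. The edges of a circuit through $z$ have odd degree at every node, so three disjoint edge sets of this kind are perfect matchings. Conversely, a perfect matching together with $z$ is a circuit. Thus $E(M)$ is a cycle exactly when $G$ is 3-edge-colorable, which is NP-complete to decide [13].

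We turn to the planar construction. Let $Ax\ge b$ be a system of $m\ge1$ inequalities in $n\ge1$ variables. Suppose that all entries of $A=(a_{ji})$ and $b$ are integers of absolute value at most $\Delta$, where $\Delta\ge1$ is an integer. Fix $d\in\{0,\dots,n\}$, and let
$$X:=\{(x_1,\dots,x_d)\mid x\in\{0,1\}^n,\ Ax\ge b\}. \tag{8}$$

Put $h:=n\Delta$. Our graph $G$ has a node $o$ and nodes $(s,c)$, arranged in rows $s=1,\dots,h$ and columns $c=0,\dots,2m$. Divide the rows into $n$ consecutive blocks of $\Delta$ rows. Block $i$ will carry the variable $x_i$, and column $2j-1$ will test the $j$th inequality. There are four kinds of edges.

1. *Horizontal edges* join consecutive nodes of each row.
2. A *bundle* of $6h$ parallel edges joins each two consecutive nodes of a column. Such a bundle also joins $o$ to $(1,c)$ for every even $c$.
3. A *test edge* $f_j$ joins $o$ to $(1,2j-1)$, for $j=1,\dots,m$.
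4. *Links* complete the rows of block $i$ to a circuit $C_i$. The first link, $z_i$, joins $o$ to the left end of the first row of the block. Further links join successive rows of the block, alternately at their right and left ends. A last link joins the remaining end of the last row to $o$.

Apart from parallel edges, $G$ is a grid with one extra node, and this node is adjacent only to boundary nodes. Hence $G$ is planar. Every node other than $o$ lies on exactly one of the circuits $C_i$.

Choose numbers $\varepsilon_{sj}\in\{-1,0,1\}$ whose sum over the rows $s$ of block $i$ is $a_{ji}$. Assign to each edge $e$ a set $S_e$ of permitted loads as follows.

| Edge | Permitted loads |
|---|---|
| edge in a bundle | $\{1\}$ |
| test edge $f_j$ | $\{4h+2b_j\}$ |
| link $z_i$ with $i\le d$ | $\{0,1\}$ |
| any other link | $\{1,2\}$ |
| the two horizontal edges at $(s,2j-1)$, if $\varepsilon_{sj}=1$ | $\{2,3\}$ for both |
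| the same edges, if $\varepsilon_{sj}=-1$ | $\{1,2\}$ for both |
| the same edges, if $\varepsilon_{sj}=0$ | $\{1,2\}$ for one, $\{2,3\}$ for the other |

Every horizontal edge has exactly one end in an odd column, so this assignment is well defined. Since $|b_j|\le h$, the load of a test edge lies between $2h$ and $6h$.

Each edge of $C_i$ permits exactly one even and one odd load. For $x\in\{0,1\}^n$, let $p^x$ be the vector of permitted loads in which all edges of $C_i$ have the parity of $x_i$.

**Proposition 15.** *The circuit sums $p$ of $M(G)$ with $p_e\in S_e$ for all $e$ are exactly the vectors $p^x$ with $x\in\{0,1\}^n$ and $Ax\ge b$.*

**Proof.** Let $p$ be a vector of permitted loads. Bundles and test edges contribute an even amount at every node. Hence $p$ has even degree at a node $v\ne o$ of $C_i$ exactly when the two edges of $C_i$ at $v$ have loads of equal parity. Even degree at $o$ follows from even degree at all other nodes. So the parity condition of Theorem 5 holds if and only if $p=p^x$ for some $x\in\{0,1\}^n$.

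It remains to decide when $p^x$ satisfies (3). Every cut is a disjoint union of minimal cuts. It therefore suffices to consider $D=\delta(W)$, where $W$ induces a connected subgraph and $o\notin W$.

Suppose first that $D$ contains an edge of a bundle. Then it contains the whole bundle. An edge outside this bundle has load at most $6h$, which is the total load of the bundle. An edge inside it has load $1\le6h-1$. Thus (3) holds for $D$.

Otherwise $W$ is a union of components of the spanning subgraph formed by the bundles. One component consists of $o$ and all even columns. The others are the odd columns, and no edge joins two of them. Hence $W$ is a single column $2j-1$, and $D$ consists of $f_j$ and $2h$ horizontal edges.

A horizontal edge of $D$ satisfies (3): its load is at most 3, the load of $f_j$ is at least 2, and another horizontal edge has load at least 1.

Finally, a horizontal edge of $C_i$ has load $2+x_i$ if its set is $\{2,3\}$, and load $2-x_i$ if its set is $\{1,2\}$. For a row $s$ of block $i$, the two horizontal edges at $(s,2j-1)$ thus have total load $4+2\varepsilon_{sj}x_i$. Condition (3) for $f_j$ becomes
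$$4h+2b_j\le 4h+2\sum_{i=1}^n a_{ji}x_i.$$
This is the $j$th inequality of $Ax\ge b$. Theorem 5 completes the proof. □

Combining the two propositions gives the universality theorem. Billera and Sarangarajan [3] proved a result of this kind for asymmetric traveling salesman polytopes.

**Theorem 16.** *Let $X$ be as in* (8). *In time polynomial in $m$, $n$, and $\Delta$, one can construct a matroid $M\in\mathcal N$ whose ground set is a disjoint union $R\cup\{z_1,\dots,z_d\}$, such that for all $x\in\{0,1\}^d$,*
$$R\cup\{z_i\mid x_i=1\}\text{ is a cycle of }M\quad\Longleftrightarrow\quad x\in X.$$
*In particular, the face $\{y\in P(M)\mid y_e=1\text{ for all }e\in R\}$ is affinely isomorphic to $\operatorname{conv}X$. The matroid has $O(mn^4\Delta^4)$ elements and branch-width at most $4m+3$. A representation over any fixed finite field with at least three elements can be computed in polynomial time as well.*

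**Proof.** Start with $M(G)$. To every edge $e$ other than the bundle edges and $z_1,\dots,z_d$, attach a gadget with load set $S_e$, as provided by Proposition 13. These 2-sums are defined because $G$ has no loops or bridges. Let $R$ consist of the bundle edges and all new elements.

By Proposition 4(ii), the set $R\cup\{z_i\mid x_i=1\}$ is a cycle exactly when $M(G)$ has a circuit sum with permitted loads that has load $x_i$ on $z_i$ for $i\le d$. By Proposition 15, this means $x\in X$.

The graph has $O(mh^2)$ edges. The $m$ test edges receive gadgets of size $O(h^4)$, and all other gadgets have constant size. This gives the bound on the number of elements. A representation is obtained by carrying out the 2-sums on matrices.

To bound the branch-width, order the edges of $G$ by the first row that they meet. An initial segment of this order and its complement have in common at most $o$ and the nodes of two consecutive rows, that is, at most $4m+3$ nodes. In the signed incidence representation, the intersection of their spans is supported on these nodes. The caterpillar tree defined by the order therefore has width at most $4m+3$. The gadgets are built by 2-sums from matroids of branch-width at most two, so attaching them preserves the bound. □

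For a binary matroid, fixing coordinates in this way can only produce the empty set or an affine subspace of $GF(2)^d$. In $\mathcal N$ it produces every subset of $\{0,1\}^d$.

## 7 Formulations and Separation

**Proof of Theorem 6.** (a) By Theorem 2, the class has bounded branch-width. Compute a decomposition of bounded width [12] and run Algorithm 10 with $L=1$. Proposition 11 and Lemma 8 give an extended formulation of $P(M)$ in polynomial time.

Optimization over $P(M)$ and testing membership in $P(M)$ are now linear programs of polynomial size. Recognition is the membership test for a 0/1 vector. If a point fails the test, Farkas multipliers give a separating inequality.

For a certifiable formulation, take all valid inequalities for $P(M)$ with coefficients in $\{0,\pm1\}$ and right-hand side in $\{0,\dots,|E|\}$. Validity can be checked in polynomial time. If $Y$ is not a cycle, the system contains the inequality $x(Y)-x(E\setminus Y)\le|Y|-1$, which $\chi^Y$ violates.

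(b) By Theorem 1, the class contains $U_{2,4}$, and so it contains $\mathcal N$. Every subset of $\{0,1\}^d$ is the set of 0/1 solutions of an integer system, since each unwanted point can be removed by one inequality. Theorem 16 gives the statement about faces.

The 0/1 solutions of
$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1\qquad(1\le i<j\le t)$$
have a convex hull affinely isomorphic to $\mathrm{COR}(t)$. Here $m,n=O(t^2)$ and $\Delta=1$. Theorem 16 yields a matroid with $O(t^{10})$ elements, and (2) gives the bound on the extension complexity.

A 3-satisfiability instance can be written as a system $Ax\ge b$ in 0/1 variables with $\Delta\le2$. Apply Theorem 16 with $d=0$. The ground set of the resulting matroid is a cycle exactly when the instance is satisfiable. Hence recognition is NP-complete.

The last step is the argument of Karp and Papadimitriou [16]. Suppose there is a certifiable formulation. An instance is then unsatisfiable exactly when the all-ones vector violates an inequality in the system for its matroid. That inequality and its certificate form a short proof of unsatisfiability, so NP = coNP. □

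**Proof of Corollary 7.** The class $\mathcal M$ is closed. If $\mathcal H$ contains $U_{2,4}$, then $\mathcal M$ is binary, and (1) is a certifiable formulation. Otherwise $U_{2,4}\in\mathcal M$. Since minors of planar matroids are planar, $\mathcal M$ contains all planar matroids exactly when $\mathcal H$ contains none. Both statements now follow from Theorem 6. □

The degree of the polynomial in Theorem 6(a) depends on the class. For binary matroids this dependence is unnecessary. One can label the edge above a node $v$ by the sum of the chosen vectors in $E_v$, which lies in $W_v$. Lemma 8 then gives $O(4^k|E|)$ inequalities at branch-width $k$. For nonbinary matroids the dependence cannot be avoided.

**Proposition 17.** *For every fixed $\ell\ge2$, there are arbitrarily large matroids $M\in\mathcal N$ of branch-width at most $12\ell^2+3$ with*
$$\operatorname{xc}(P(M))=\Omega\bigl(|E(M)|^{\ell/24}\bigr).$$
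*Moreover, recognition in ternary matroids is* W[1]*-hard when parameterized by branch-width.*

**Proof.** We use a standard encoding of $\ell$ choices by few equations. Let $\Gamma\subseteq\{1,\dots,s\}^2$. Introduce 0/1 variables $x_{iu}$ for $1\le i\le\ell$ and $1\le u\le s$, and $y_{ijuv}$ for $1\le i<j\le\ell$ and $(u,v)\in\Gamma$. Impose
$$\sum_u x_{iu}=1,\qquad \sum_{u,v}y_{ijuv}=1,$$
$$\sum_{u,v}u\,y_{ijuv}=\sum_u u\,x_{iu},\qquad \sum_{u,v}v\,y_{ijuv}=\sum_v v\,x_{jv}.$$
The solutions correspond bijectively to the sequences $(u_1,\dots,u_\ell)$ with $(u_i,u_j)\in\Gamma$ for all $i<j$. Written with inequalities, the system has $m\le3\ell^2$, $n\le\ell^2s^2$, and $\Delta\le s$. Theorem 16 gives a matroid with $O(\ell^{10}s^{12})$ elements and branch-width at most $12\ell^2+3$.

First let $s=2^g$, let $\Gamma$ contain all pairs, and take $d=n$. A solution encodes an arbitrary string of $g\ell$ bits. The product of any two of these bits is a linear function of $x$ and $y$. The face given by Theorem 16 therefore maps onto $\mathrm{COR}(g\ell)$. By (2), its extension complexity is at least $(3/2)^{g\ell}\ge s^{\ell/2}$. This proves the first claim.

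Next let $\Gamma$ be the adjacency relation of a simple graph, and take $d=0$. The ground set is a cycle exactly when the graph has a clique of size $\ell$. This problem is W[1]-hard with parameter $\ell$ [4]. □

Hliněný [11] showed that monadic second-order properties of matroids represented over a fixed finite field can be decided in fixed-parameter time with respect to branch-width. Unless FPT = W[1], Proposition 17 shows that Theorem 6(a) cannot be obtained in that way.

**Remark 18.** Closure under 2-sums cannot be dropped from Theorem 6(b). The planar matroids together with $U_{2,4}$ form a minor-closed class, and its weighted cycle problem is polynomial by [5]. Theorem 6 also leaves aside the weighted cycle problem for binary classes, and part (a) makes no claim for infinite fields.

**Remark 19.** For circuit sums with bounds, no assumption on 2-sums is needed. Consider any minor-closed class of matroids represented over a fixed finite field. Given integer lower and upper bounds in unary, we ask for a circuit sum between them. If the class misses a planar matroid, the problem is polynomial: apply Theorem 2 and Algorithm 10, delete the list entries that violate the bounds, and use Lemma 8. Otherwise it is NP-complete by Proposition 15, because all sets $S_e$ used there are intervals. In contrast, Arkin and Papadimitriou [1] showed that the real-valued version of this problem can be solved in polynomial time for all undirected graphs.

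## Bibliography

[1] E.M. Arkin and C.H. Papadimitriou. On the complexity of circulations. *Journal of Algorithms*, 7:134–145, 1986.

[2] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, 40:40–62, 1986.

[3] L.J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16:175–188, 1996.

[4] R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[5] J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[6] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, Article 17, 2015.

[7] B. Frederickson and L. Michel. Circuit decompositions of binary matroids. arXiv:2306.14236, 2023.

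[8] J. Geelen, B. Gerards, and G. Whittle. Excluding a planar graph from GF(q)-representable matroids. *Journal of Combinatorial Theory, Series B*, 97:971–998, 2007.

[9] M. Grötschel. Cardinality homogeneous set systems, cycles in matroids, and associated polytopes. In *The Sharpest Cut*, Chapter 8. SIAM, Philadelphia, 2004.

[10] M. Grötschel and K. Truemper. Decomposition and optimization over cycles in binary matroids. *Journal of Combinatorial Theory, Series B*, 46:306–337, 1989.

[11] P. Hliněný. Branch-width, parse trees, and monadic second-order logic for matroids. *Journal of Combinatorial Theory, Series B*, 96:325–351, 2006.

[12] P. Hliněný and S. Oum. Finding branch-decompositions and rank-decompositions. *SIAM Journal on Computing*, 38:1012–1032, 2008.

[13] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10:718–720, 1981.

[14] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

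[15] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[16] R.M. Karp and C.H. Papadimitriou. On linear characterizations of combinatorial optimization problems. *SIAM Journal on Computing*, 11:620–632, 1982.

[17] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[18] J.G. Oxley. *Matroid Theory*. Oxford University Press, Oxford, second edition, 2011.

[19] T. Römer and S. Saeedi Madani. Cycle algebras and polytopes of matroids. arXiv:2105.00185, 2021.

[20] P.D. Seymour. Sums of circuits. In J.A. Bondy and U.S.R. Murty, editors, *Graph Theory and Related Topics*, pages 341–355. Academic Press, New York, 1979.

[21] W.T. Tutte. Lectures on matroids. *Journal of Research of the National Bureau of Standards*, 69B:1–47, 1965.
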